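# A Quadratic Statistical–Computational Gap in Mixed Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a mixed generalized linear model, spectral methods need order $d/\alpha^2$ samples to estimate a $d$-dimensional signal that generates a fraction $\alpha$ of the data. The known information-theoretic lower bound is only of order $d/\alpha$. We prove that the quadratic price is unavoidable for efficient algorithms, assuming that sparse parities with noise cannot be learned in fixed polynomial time. The result holds for Gaussian covariates and independent, uniformly random signals. For mixed phase retrieval with $\ell$ equally likely components, small noise and a bounded sensor range, polynomial-time weak recovery takes $\Theta(\ell^2d)$ samples, whereas exhaustive search takes $\widetilde O(\ell d)$. For mixed linear regression, the lower bound holds up to a factor $d^{o(1)}$. With outliers, the gap already appears for two components in the proportional regime. The reduction simulates the model up to an error that is hidden statistically in a few random directions.

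**Key words.** Mixed regression, phase retrieval, spectral estimator, average-case reduction, sparse parity.

## 1. Introduction

A mixed generalized linear model (GLM) produces observations

$$y_i=q(\langle a_i,x^*_{\upsilon_i}\rangle,\varepsilon_i),\qquad i\in[n].\tag{1.1}$$

The covariates $a_i\in\mathbb R^d$ and the link $q$ are known. The signals $x_1^*,\dots,x_\ell^*$, the noise $\varepsilon_i$ and the assignments $\upsilon_i$ are hidden, and $\mathbb P(\upsilon_i=j)=\alpha_j$.

Zhang, Mondelli and Venkataramanan [1] determined the ratio $\delta=n/d$ at which the best spectral estimator begins to correlate with $x_j^*$. It is proportional to $1/\alpha_j^2$. Revealing the assignments gives an information-theoretic lower bound proportional to $1/\alpha_j$. They left the nature of this discrepancy open, which raises the following question:

> *Is the factor $1/\alpha_j^2$ a weakness of spectral methods, or must every efficient algorithm pay it?*

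### 1.1. Main contributions

We answer this question for a broad class of links, under the hardness of learning sparse parities with noise (Hypothesis 2.1).

- The master theorem (Theorem 3.1) shows that algorithms of size $d^T$ need $\Omega(d/\alpha_j^2)$ samples, with a constant depending on $T$. No logarithmic or polynomial factor in $d$ is lost.
- For two-component phase retrieval with outliers, and $n/d$ fixed, the computational threshold of the rarer signal has order $1/\alpha_2^2$. Its statistical threshold is $\widetilde O(1/\alpha_2)$ (Corollary 3.4).
- Mixing alone creates the gap. With no outliers and $\log^5d\le\ell\le d^{1/3}$ equally likely components, the polynomial-time sample complexity is $\Theta(\ell^2d)$ and the statistical one is $\widetilde O(\ell d)$ (Corollary 3.5).
- For mixed linear regression with independent signals, we obtain the lower bound $\ell^2d^{1-o(1)}$ (Theorem 3.6).

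**Proof techniques.** We expand the likelihood of one signal in Fourier modes. At high frequency, a mode is nearly a product of mean-zero functions, and one noisy parity example simulates such a product. Low frequencies cannot be simulated faithfully, since they would reveal the parity. We instead reproduce only their value and first derivative along the signal direction. A second moment calculation shows that the remaining error is invisible until $n$ reaches order $d/\alpha_j^2$.

### 1.2. Related work

The spectral analysis of [1] has been extended to general multi-index models [2, 3], where it attains the threshold of approximate message passing [4]. Mixtures of linear regressions can be learned with polynomial time and samples [5, 6].

Evidence that spectral sample sizes are necessary has come from restricted classes of algorithms: first-order methods [4], and statistical queries and low-degree polynomials [7]. The closest quantitative result is by Diakonikolas, Gao, Kane, Lafferty and Pensia [8]. For regression with an $\alpha$ fraction of clean responses and a specially chosen contamination law, they prove a statistical query bound $\widetilde\Omega(\sqrt d/\alpha^2)$.

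Gaps for mixtures with *sparse* signals are studied in [9, 10]. Lattice reductions apply to rapidly oscillating links and to certain Gaussian mixtures [11, 12]. To our knowledge, no reduction from a standard assumption was known for the gap in (1.1).

Several ingredients have precedents. Sparse parities were embedded in Gaussian space in [13, 14], and a rotated sparse secret is used in [12]. Deducing non-recovery from a second moment follows [15]. Angular Gaussian laws [16] are used as envelopes for Bingham laws in [17].

## 2. Preliminaries

Throughout, $G\sim\mathcal N(0,1)$, $P_V$ is the orthogonal projection onto $V$, and a *frame* is a matrix with orthonormal columns. For $F(g)=\int e^{i\omega g}\mu(d\omega)$, with $\mu$ a finite complex measure, put

$$\|F\|_{\rm tot}=|\mu|(\mathbb R),\qquad \|F\|_{\rm low}=\int\frac{|\mu|(d\omega)}{1+\omega^2},\qquad \lambda(F)=\mathbb E[GF(G)].$$

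**Model.** Let $P_Y$ be the law of $q(G,\varepsilon)$, and let $y\mapsto F_y(g)$ be the density of $q(g,\varepsilon)$ with respect to $P_Y$. A sample $(a,y)$ then has density

$$\sum_{m=1}^\ell\alpha_mF_y(\langle a,x_m^*\rangle)\quad\text{with respect to }\mathcal N(0,I_d)\otimes P_Y.\tag{2.1}$$

The link, the weights, $\ell$ and $n$ may depend on $d$. We use the following assumptions.

- **(A1)** The signals are independent and uniform on $\mathbb S^{d-1}$, and $2\le\ell\le d^{1/3}$.
- **(A2)** The covariates are i.i.d. $\mathcal N(0,I_d)$. Covariates, signals, assignments and noise are independent.
- **(A3)** For every $y$, $\|F_y\|_{\rm tot}\le\Lambda$ and $\|F_y\|_{\rm low}\le K$, where $K$ is a constant.
- **(A4)** For every $y$, $\lambda(F_y)=0$.

Assumption (A4) holds for every even link. It says that linear estimators are ineffective.

Signal $j$ has *background* $b>0$ if, with probability $1-o(1)$,

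$$\sum_{m\ne j}\alpha_mF_{y_i}(\langle a_i,x_m^*\rangle)\ge b\quad\text{for all }i\in[n].\tag{2.2}$$

In words, every sample could plausibly have come from the other components.

**Algorithms.** An algorithm of size $s$ is a randomized Boolean circuit with at most $s$ gates and inputs, which reads bits of the data. A polynomial-time algorithm has polynomial size.

An algorithm *weakly recovers* $x_j^*$ if it outputs a subspace $V$ of dimension at most $d^{1/3}$ such that, for some fixed $\vartheta>0$ and all large $d$,

$$\mathbb P(\|P_Vx_j^*\|\ge\vartheta)\ge1/2.$$

This covers a single estimate, a list of estimates, and the top $\ell$ eigenvectors of a matrix.

**Sparse parities.** Let $S$ be a uniformly random $k$-subset of $[M]$. An example consists of a uniform $u\in\{\pm1\}^M$ and the bit $\prod_{m\in S}u_m$, flipped with probability $1/4$.

**Hypothesis 2.1.** *For every $T$ there is $k\ge2$ such that no circuits of size $M^T$ find $S$ from independent examples with probability $2/3$ for all large $M$.*

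The fastest known algorithms take time $M^{\Omega(k)}$ [18, 19]. The hypothesis asks only that the exponent be unbounded in $k$.

## 3. Main results

**Theorem 3.1 (Master theorem).** *Assume Hypothesis 2.1. For all $T$ and $K$ there is $c>0$ with the following property. Let (A1)–(A4) hold, and let signal $j$ have background $b$. If*

$$\alpha_j\Lambda\le cb\qquad\text{and}\qquad n\le cb\,\frac d{\alpha_j^2},$$

*then no algorithm of size $d^T$ weakly recovers $x_j^*$.*

**Remark 3.2 (Source of the gap).** The sample bound does not involve $\Lambda$. Sharpening the link increases both $\Lambda$ and the information in a sample. By the theorem, efficient algorithms cannot use this extra information, all the way up to $\Lambda\asymp b/\alpha_j$.

We apply the theorem to sensors with Gaussian noise and bounded range. Let $\xi\sim\mathcal N(0,1)$ and $0<\sigma\le1$. Set

$$Y^{\rm lin}=\begin{cases}g+\sigma\xi,&|g+\sigma\xi|<1,\\ 1\ \ (\text{overflow}),&\text{otherwise},\end{cases}\qquad Y^{\rm pr}=|Y^{\rm lin}|=\min\{|g+\sigma\xi|,1\}.\tag{3.1}$$

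*Outlier rate* $\eta\in[0,1/2]$ means that each response is replaced, with probability $\eta$, by an independent draw from $P_Y$.

**Proposition 3.3 (Upper bounds).** *Assume (A1), (A2), either link in (3.1), and any $\eta\in[0,1/2]$. For an absolute constant $C_0$, the following hold with probability $1-o(1)$.*

1. *If $C_0\sigma^2\le\alpha_j\le\sigma$ and $n\ge C_0\,\sigma\log(1/\sigma)\,d/\alpha_j^2$, exhaustive search returns at most $\ell$ unit vectors, one of which has overlap at least $0.99$ with $x_j^*$.*
2. *If $n\ge C_0d/\min_m\alpha_m^2$, a spectral estimator returns an $\ell$-dimensional $V$ with $\|P_Vx_m^*\|\ge0.99$ for all $m$.*

### 3.1. Mixed phase retrieval

We begin with two components and $n/d\to\delta$, as in [1].

**Corollary 3.4 (Two components).** *Assume Hypothesis 2.1, (A1) and (A2), and fix $T$ and $\eta\in(0,1/2]$. There is $c>0$ such that the following holds for all sufficiently small fixed $\alpha_2$. Take $\ell=2$ and the link $Y^{\rm pr}$, with outlier rate $\eta$ and $\sigma=\alpha_2\log(1/\alpha_2)$. Then weak recovery of $x_2^*$ is*

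- *information-theoretically possible if $\delta>C_0\log^2(1/\alpha_2)/\alpha_2$;*
- *impossible in size $d^T$ if $\delta<c/\alpha_2^2$;*
- *achieved by a spectral estimator if $\delta>C_0/\alpha_2^2$.*

When the number of components grows, outliers are unnecessary and all polynomial-time algorithms are excluded at once.

**Corollary 3.5 (Many components).** *Assume Hypothesis 2.1, (A1) and (A2). Take $\log^5d\le\ell\le d^{1/3}$ equal weights and the link $Y^{\rm pr}$, with no outliers and $\sigma=(\log^2d)/\ell$. Then weak recovery of $x_1^*$ is*

- *information-theoretically possible if $n\ge C_0\,\ell d\log^3d$;*
- *impossible in polynomial size if $n=o(\ell^2d)$;*
- *achieved by a spectral estimator if $n\ge C_0\,\ell^2d$.*

### 3.2. Mixed linear regression

The link $Y^{\rm lin}$ violates (A4). This costs an arbitrarily small power of $d$.

**Theorem 3.6 (Mixed linear regression).** *Assume Hypothesis 2.1, (A1) and (A2), and fix $\kappa\in(0,1/3]$ and $\zeta>0$. Take $\ell=\lfloor d^\kappa\rfloor$ equal weights and the link $Y^{\rm lin}$, with no outliers and $\sigma=(\log^2d)/\ell$. If $n\le\ell^2d^{1-\zeta}$, no algorithm of polynomial size weakly recovers $x_1^*$. Both upper bounds of Corollary 3.5 remain valid.*

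## 4. Proof outline

**Reduction to one signal.** Revealing all signals but one leaves a *weak channel* in some dimension $d'$. In such a channel, $x$ is uniform on $\mathbb S^{d'-1}$ and the samples $(Y,a)$ are i.i.d. given $x$. The label $Y$ takes values in an arbitrary space and is independent of $x$. Given $(Y,x)$, the vector $a$ has density

$$1+\varphi_Y(\langle a,x\rangle)\quad\text{with respect to }\mathcal N(0,I_{d'}),\qquad \mathbb E\varphi_Y(G)=0.$$

All our lower bounds follow from the next statement, which is unconditional.

**Proposition 4.1 (Reduction).** *For each $k\ge2$ there is $c_k>0$ with the following property. Suppose $d/2\le d'\le d$ and*

$$\sup_Y\|\varphi_Y\|_{\rm tot}\le c_k,\qquad n\,\mathbb E\|\varphi_Y\|_{\rm low}^2\le c_kd,\qquad n\,\mathbb E\lambda(\varphi_Y)^2\le c_k\sqrt d.\tag{4.1}$$

*Suppose that, for all large $d$, an algorithm of size $d^T$ outputs $V$ with $\dim V\le d^{1/3}$ and $\mathbb P(\|P_Vx\|\ge\vartheta)\ge1/3$. The algorithm may depend arbitrarily on the labels. Then $k$-sparse parities can be learned with probability $1-o(1)$ in size $M^{T'}$, where $T'$ depends only on $T$.*

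**An auxiliary model.** Write $x=(e_0+\dots+e_k)/\sqrt{k+1}$ for a uniform frame $(e_0,\dots,e_k)$. The reduction knows $e_0$. The vectors $e_1,\dots,e_k$ are the columns indexed by the unknown set $S$ in a known frame with $M$ columns.

We add to $1+\varphi_Y$ an error $J$ depending on these $k+1$ coordinates. It is chosen so that the sum is a mixture of two kinds of laws: centered isotropic Gaussians on $\operatorname{span}(e_1,\dots,e_k)$, and laws generated by a parity example.

**Hiding the error.** The error has no constant term in the $k$ directions orthogonal to $x$, and its linear term is proportional to $\lambda(\varphi_Y)$. Its norm is controlled by $\|\varphi_Y\|_{\rm low}$. Under (4.1), the auxiliary model is therefore close to the weak channel, even for an observer who knows $x$.

**Simulation and decoding.** The Gaussian samples must change the variance along $e_1,\dots,e_k$, which the reduction does not know. We generate these samples first. We then choose a frame in which every set of $k$ columns is approximately a posterior draw. Finally, any estimate of $x$ correlates with each $e_m$, and this identifies $S$.

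## 5. Discussion

**The constant.** The lower bounds match the spectral threshold in order, with a constant that depends on the exponent $T$. In particular, for one fixed $\alpha_2$, Corollary 3.4 does not exclude all polynomial running times at once. We do not derive the exact threshold of [1] from Hypothesis 2.1.

**Noiseless and unbounded responses.** The reduction knows all signals except one. Those signals must therefore not reveal which samples belong to the remaining one. This is why we need a background, noise at least comparable to the weight, and a bounded range in the examples. Noiseless mixtures are not covered. Treating them appears to require hiding many signals simultaneously.

---

**Organization of the appendices.** Appendices A–C prove Proposition 4.1. There, $C$ denotes a constant depending only on $k$. Appendix D derives the lower bounds for mixed models, and Appendix E proves the upper bounds.

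## Appendix A. The auxiliary model

Let $(t,z)\sim\mathcal N(0,I_{1+k})$ and $r=\sqrt{k+1}$. Define

$$g=\frac{t+z_1+\dots+z_k}{r},\qquad \bar z=\frac1k\sum_mz_m,\qquad U=r\bar z-g.$$

Then $U$ is independent of $g$ and has variance $1/k$. Call $h$ *admissible* if it is real, $|h|\le1$ and $\mathbb Eh(G)=0$.

**Lemma A.1 (Decomposition).** *Let $\varphi$ be real, with $\mathbb E\varphi(G)=0$ and $\|\varphi\|_{\rm tot}\le c_k$. If $c_k$ is small enough, there is a function $J(t,z)$ with the following properties.*

1. *$\mathbb E[J\mid g]=0$ and $\|J\|_2\le C\|\varphi\|_{\rm low}$. Given $g$, the degree-one Hermite component of $J$ in the remaining $k$ directions has squared norm $k\lambda(\varphi)^2$.*
2. *$1+\varphi(g)+J$ is a probability density with respect to $\mathcal N(0,I_{1+k})$. It can be sampled by drawing $t$ and some latent variables, and then drawing $z$ in one of two ways:*
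   - *(Gaussian type) $z\sim\mathcal N(0,vI_k)$, with $|v-1|\le C\|\varphi\|_{\rm low}$;*
   - *(parity type) $z$ has density $1+\frac\varsigma2\prod_mh(z_m)$ with respect to $\mathcal N(0,I_k)$, with $\varsigma=\pm1$ and $h$ admissible.*

*Proof.* Define the *jet* of a function $f(t,z)$ as

$$\mathcal Jf=\big(\mathbb E[f\mid g],\ \mathbb E[fU\mid g]\big).$$

For $p\in\mathbb R^{1+k}$, let $\omega_p=\sum_{m=0}^kp_m/r$, and let $p^\perp$ be the component of $p$ orthogonal to the all-ones vector. Gaussian integration gives

$$\mathcal Je^{i\langle p,(t,z)\rangle}=e^{-\|p^\perp\|^2/2}\Big(1,\ \frac{ir}k\sum_{m\ge1}p_m^\perp\Big)e^{i\omega_pg}.\tag{A.1}$$

The coefficient vector is bounded by $C$, uniformly in $p$.

**Step 1: Building blocks.** Consider the functions $w(t)\prod_mh(z_m)$, with $w$ complex, $|w|\le1$ and $h$ admissible. A *parity mixture of mass $m_P$* is an integral of such functions against a positive measure of mass $m_P$.

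Put $H_\theta(z)=e^{i\theta z}-e^{-\theta^2/2}$. For $\psi$ uniform on $[0,2\pi]$,

$$\prod_mH_\theta(z_m)=4^k\,\mathbb E_\psi\Big[e^{-ik\psi}\prod_m\tfrac12\operatorname{Re}\big(e^{i\psi}H_\theta(z_m)\big)\Big].$$

Hence $e^{ip_0t}\prod_mH_\theta(z_m)$ is a parity mixture of mass $4^k$.

For $|v-1|\le1/(4k)$, put $v_0=1+k(1-v)$. Let $R_v$ be the density of $\mathcal N(0,v_0)\otimes\mathcal N(0,vI_k)$ with respect to $\mathcal N(0,I_{1+k})$. Under this law $g$ is still standard Gaussian. Given $g$, the means of $t$ and $z_m$ are $v_0g/r$ and $vg/r$, the variance of $t$ is $v_0-v_0^2/r^2$, and $\operatorname{Cov}(t,z_m)=-v_0v/r^2$. Define

$$\Phi_v[e^{i\omega g}]=\exp\Big(\frac{i\omega rt}{v_0}+\frac{\omega^2}2\Big(\frac{r^2}{v_0}-1\Big)\Big)R_v,$$

and extend it linearly to functions $Z(g)$ with frequencies in $[-r,r]$. The conditional moments above give

$$\mathcal J\Phi_v[Z]=\big(Z,\ -Z'+(v-1)(gZ-Z')\big).\tag{A.2}$$

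Moreover, $v\mapsto\Phi_v[e^{i\omega g}]$ is Lipschitz in $L^2$, uniformly over $|\omega|\le r$. Indeed, all variances lie in $[3/4,5/4]$, and the derivative is bounded by $R_v$ times a quadratic polynomial.

Fix $\tau\in(0,1/(4k)]$. Say that $f$ has *cost at most $m_0$* if $\|f\|_2\le m_0$ and

$$f=f_0(t)+\frac1\tau\sum_\pm f_\pm(t)R_{1\pm\tau}+P,\tag{A.3}$$

where $|f_0|,|f_\pm|\le m_0$ and $P$ is a parity mixture of mass at most $m_0$. Cost is homogeneous and subadditive.

**Step 2: Every jet is attainable up to a constant.** We claim that, for all $\omega\in\mathbb R$ and all complex $|\beta_0|,|\beta_1|\le1$, some $f$ of cost at most $C$ satisfies

$$\mathcal Jf=\big(\beta_0e^{i\omega g},\ \beta_1e^{i\omega g}+\text{constant}\big).\tag{A.4}$$

The bound does not depend on $\omega$ or $\tau$.

First let $|\omega|\le r$. The function $\Phi_1[e^{i\omega g}]$ has jet $(1,-i\omega)e^{i\omega g}$. The function

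$$Z(g)=i\int_0^\omega e^{(\nu^2-\omega^2)/2}e^{i\nu g}\,d\nu$$

solves Stein's equation $gZ-Z'=e^{i\omega g}-e^{-\omega^2/2}$. By (A.2), $(\Phi_{1+\tau}[Z]-\Phi_{1-\tau}[Z])/(2\tau)$ has jet $(0,e^{i\omega g}-e^{-\omega^2/2})$. Both functions have bounded cost, so the claim holds in this range.

Now let $\omega>r$; negative $\omega$ follows by conjugation. Put $\theta=\omega/r>1$. For $s\in\{0,1\}$, consider

$$p^{(s)}=(\theta-s,\ \theta+s/k,\dots,\theta+s/k).$$

Both vectors have $\omega_p=\omega$. Their coefficient vectors in (A.1) form a basis of $\mathbb C^2$ that does not depend on $\omega$.

Replace the mode $e^{i\langle p^{(s)},(t,z)\rangle}$ by the parity mixture $e^{i(\theta-s)t}\prod_mH_{\theta+s/k}(z_m)$. The difference is a sum of fewer than $2^k$ modes. Each has a coefficient of modulus at most $e^{-\theta^2/2}$. Each omits at least one $z_m$, so its frequency $\omega_p$ lies in $[0,k\omega/(k+1)]$.

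Correct the jets of these modes recursively. The resulting cost $N(\omega)$ satisfies

$$N(\omega)\le C+Ce^{-\omega^2/(2r^2)}\sup_{|\omega'|\le k|\omega|/(k+1)}N(\omega').$$

The recursion has finite depth, so $N$ is bounded on compact sets. The prefactor is below $1/2$ for large $|\omega|$, so $N$ is bounded on $\mathbb R$. This proves (A.4). The construction is measurable in $\omega$.

**Step 3: Approximating $\varphi$.** For any $\omega$, put $\theta=\omega/r$ and $P_\omega=e^{i\theta t}\prod_mH_\theta(z_m)$. The difference $e^{i\omega g}-P_\omega$ is a sum of fewer than $2^k$ modes with coefficients at most $e^{-\theta^2/2}\le C/(1+\omega^2)$. By Step 2, some $Q_\omega$ of cost at most $C/(1+\omega^2)$ has the same jet as this difference, up to a constant in the second entry.

Let $\mu$ be the Fourier measure of $\varphi$, and set $f=\operatorname{Re}\int(P_\omega+Q_\omega)\,\mu(d\omega)$. Then $f$ has the form (A.3) with real terms, where

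$$|f_0|,|f_\pm|\le m_0:=C\|\varphi\|_{\rm low},\qquad m_P\le C\|\varphi\|_{\rm tot}.$$

Also $\|f-\varphi(g)\|_2\le C\|\varphi\|_{\rm low}$, and $\mathcal J(f-\varphi)=(0,\beta)$ for a constant $\beta$.

We may assume $\varphi\ne0$. Since the constants do not depend on $\tau$, we can take $\tau=4m_0$. Define

$$J=f-\varphi(g)+\frac{m_0}\tau\,(R_{1+\tau}+R_{1-\tau}-2).$$

The last term has norm at most $Cm_0$, and its jet is zero by (A.2). Thus $\mathcal JJ=(0,\beta)$.

Every function of the form (A.3) is orthogonal to $\bar z$, because $k\ge2$. Since $r\bar z=U+g$,

$$\beta=\mathbb E[J\,r\bar z]=-\mathbb E[\varphi(g)\,r\bar z]=-\lambda(\varphi).$$

The function $J$ is symmetric in $z$, so its degree-one component given $g$ is a multiple of $U$. That component is $k\beta U$, with squared norm $k\beta^2$. This proves part 1.

**Step 4: Positivity.** We have

$$1+\varphi+J=\Big(\frac12+f_0(t)-2m_P\Big)+\frac1\tau\sum_\pm\big(m_0+f_\pm(t)\big)R_{1\pm\tau}+(2m_P+P).$$

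For small $c_k$, every term is nonnegative. The first two terms are of Gaussian type, with $v\in\{1,1\pm\tau\}$. The last is a positive mixture of densities $1+\frac12w(t)\prod_mh(z_m)$ with $w$ real. Drawing $t$, and then a sign $\varsigma$ with mean $w(t)$, makes it of parity type. ∎

The *auxiliary model* is defined as follows. Draw a uniform frame $(e_0,\dots,e_k)$ in $\mathbb R^{d'}$ and put $x=\sum_me_m/r$. Draw the labels as in the weak channel. Given $Y$, let $a$ have density

$$1+\varphi_Y(\langle a,x\rangle)+J_Y(\langle a,e_0\rangle,\dots,\langle a,e_k\rangle)$$

with respect to $\mathcal N(0,I_{d'})$.

## Appendix B. The error is invisible

**Lemma B.1.** *Under (4.1), with $c_k$ small enough, the following hold.*

1. *The laws of $(x,\text{data})$ in the auxiliary model and in the weak channel are within total variation distance $1/20$.*
2. *In the auxiliary model, every estimator $V$ of dimension at most $d^{1/3}$ satisfies $\|P_Ve_m\|\ge\|P_Vx\|/r-o_{\mathbb P}(1)$ for $0\le m\le k$.*

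*Proof.* Condition on $x$. Apply the frame to a fixed orthonormal basis of the complement of the all-ones vector. This gives a uniform $k$-frame $O$ in $x^\perp$. Let $\mathcal L_O$ be the likelihood ratio of the auxiliary data, given $O$, with respect to the weak channel. One sample contributes the factor $1+J_O/(1+\varphi)$.

Let $O'$ be an independent copy of $O$, and put $\rho=\|O^\top O'\|_{\rm op}$. Given $(Y,\langle a,x\rangle)$, expand $J=\sum_{s\ge1}J^{(s)}$ in Hermite degrees of $O^\top a$. Components of different degrees are orthogonal. For equal degrees, Mehler's formula gives $|\mathbb E[J_O^{(s)}J_{O'}^{(s)}]|\le\rho^s\|J^{(s)}\|_2^2$.

Since $1+\varphi\ge1/2$, Lemma A.1 and (4.1) give, under the weak channel,

$$\mathbb E[\mathcal L_O\mathcal L_{O'}]\le\big(1+2k\rho\,\mathbb E\lambda(\varphi_Y)^2+C\rho^2\,\mathbb E\|\varphi_Y\|_{\rm low}^2\big)^n\le e^{Cc_k(1+d\rho^2)}.\tag{B.1}$$

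Each entry of $O^\top O'$ is distributed as a coordinate of a uniform unit vector in $\mathbb R^{d'-1}$. By Jensen's inequality over the $k^2$ entries,

$$\mathbb E\exp\big(d\|O^\top O'\|_F^2/(16k^2)\big)\le2.\tag{B.2}$$

The $\chi^2$ divergence between the two models is therefore at most $e^{Cc_k}-1$. This proves part 1.

For part 2, change measure to the weak channel and apply Cauchy–Schwarz:

$$\mathbb E_{\rm aux}\|P_VO\|_F^2=\mathbb E\operatorname{tr}\big(P_V\,\mathbb E_O[\mathcal L_OOO^\top]\big)\le\sqrt{\dim V}\,\Big(\mathbb E_{O,O'}\big[\|O^\top O'\|_F^2\,\mathbb E\mathcal L_O\mathcal L_{O'}\big]\Big)^{1/2}.$$

By (B.1) and (B.2), this is at most $C\sqrt{\dim V/d}=o(1)$. Finally, $e_m-x/r$ has norm at most one and lies in the column space of $O$. ∎

## Appendix C. Simulation and decoding

### C.1. A frame of posterior draws

For a matrix $L$, let $L_S$ denote its columns indexed by $S$.

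**Lemma C.1.** *Let $Q$ be a symmetric $D\times D$ matrix whose eigenvalues lie in an interval of length $sD$, with $s\le1/2$. Let $k\le M=o(\sqrt D)$. There is a random $D\times M$ frame $L$, invariant under right multiplication by orthogonal matrices, with the following property. For every $k$-set $S$, the law of $L_S$ is within total variation distance $16k^2s^2+o(1)$ of the law on $k$-frames with density proportional to $\exp(\frac12\operatorname{tr}E^\top QE)$.*

*Proof.* Choose $\nu$ so that $N=\nu I-Q/D$ is positive definite and $\operatorname{tr}N^{-1}=D$. Then $1$ lies between the extreme eigenvalues of $N$, so $\|N-I\|_{\rm op}\le s$.

Let $\Gamma$ be a standard Gaussian $D\times k$ matrix, and let $E$ be a uniform orthonormal basis of the column space of $N^{-1/2}\Gamma$. By [16], $E$ has density proportional to $\det(E^\top NE)^{-D/2}$ with respect to the uniform measure.

Put $\Delta=E^\top NE-I$. The ratio of the desired density to that of $E$ is proportional to

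$$w=\exp\Big(\frac D2\big(\log\det(I+\Delta)-\operatorname{tr}\Delta\big)\Big),\qquad 1-\frac D2\|\Delta\|_F^2\le w\le1.$$

The total variation distance is thus at most $1-\mathbb Ew$. Moreover,

$$\|\Delta\|_F\le\frac{\|\Gamma^\top(I-N^{-1})\Gamma\|_F}{\lambda_{\min}(\Gamma^\top N^{-1}\Gamma)}.$$

The matrix $I-N^{-1}$ is traceless with norm at most $2s$, so the numerator has second moment at most $8k^2s^2D$. The denominator is at least $D/2$ with probability $1-o(1)$. Hence $1-\mathbb Ew\le16k^2s^2+o(1)$.

Now draw a uniform $D\times M$ frame $W$. Let $L$ be a uniform orthonormal basis of the column space $\mathcal U$ of $N^{-1/2}W$. Given $W$, the span of $L_S$ is distributed as the span of $k$ standard Gaussian vectors in $\mathcal U$.

If these vectors instead had covariance $N^{-1/2}WW^\top N^{-1/2}$, their span would be distributed, after averaging over $W$, as that of $E$. On $\mathcal U$, this covariance has the eigenvalues of $W^\top N^{-1}W$, and

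$$\mathbb E\|W^\top N^{-1}W-I\|_F^2=O(M^2/D)=o(1).$$

By Pinsker's inequality, the two spans are at distance $o(1)$. Both $L_S$ and $E$ are uniform bases of their spans, which finishes the proof. ∎

### C.2. Proof of Proposition 4.1

Given $M$, take $d=\lceil M^{5/2}\rceil$ and $D=d'-1$.

A parity example whose bit equals $\varsigma$ has $u$-density $1+\frac\varsigma2\prod_{m\in S}u_m$. Among $3n+d$ examples, at least $n$ carry each bit with probability $1-o(1)$. We generate data as follows.

1. Draw $e_0$ uniformly and identify $e_0^\perp$ with $\mathbb R^D$. For each $i$, draw a label $Y_i$. Then draw $t_i=\langle a_i,e_0\rangle$, a type, and its parameters $v_i$ or $(\varsigma_i,h_i)$, as in Lemma A.1. It remains to generate the components $\tilde a_i\in\mathbb R^D$.
2. Draw a uniform $k$-frame $E^\circ$. For each sample of Gaussian type, draw $\tilde a_i\sim\mathcal N(0,I+(v_i-1)E^\circ E^{\circ\top})$. Discard $E^\circ$.
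3. Put $Q=\sum_i(1-1/v_i)\tilde a_i\tilde a_i^\top$, summed over the samples of Gaussian type. Draw $L$ from Lemma C.1, or uniformly if the lemma does not apply.
4. For each sample of parity type, take a fresh example $u$ with bit $\varsigma_i$. For $m\in[M]$, independently draw $z_m$ with density $1+u_mh_i(z_m)$ with respect to $\mathcal N(0,1)$. Set $\tilde a_i=Lz+(I-LL^\top)\xi_i$, with $\xi_i\sim\mathcal N(0,I_D)$.

**The law of the output.** Averaging over $u$, step 4 gives $\tilde a_i$ the density $1+\frac{\varsigma_i}2\prod_{m\in S}h_i(\langle\tilde a_i,L_m\rangle)$. This is exactly its law in the auxiliary model with $(e_1,\dots,e_k)=L_S$.

Steps 1 and 2 produce the correct marginal law of their outputs. In the auxiliary model, given those outputs, $E=(e_1,\dots,e_k)$ has density proportional to $\exp(\frac12\operatorname{tr}E^\top QE)$. The only discrepancy is therefore the one in Lemma C.1.

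Put $s_0=\sum_i(v_i-1)^2/D$. By (4.1), $\mathbb Es_0\le Cc_k$ and $\max_i|v_i-1|\le Cc_k$. Given the $v_i$ and $E^\circ$, the mean of $Q$ is within $Cs_0D$ of a multiple of the identity. Bernstein's inequality on a $1/4$-net gives, with probability $1-o(1)$,

$$\|Q-\mathbb EQ\|_{\rm op}\le CD(\sqrt{s_0}+c_k).$$

By Markov's inequality, Lemma C.1 applies with $s\le Cc_k^{1/4}$, except with probability $C\sqrt{c_k}+o(1)$. For small $c_k$, the law of $(e_0,L_S,\text{data})$ is thus within $1/20$ of the auxiliary model.

**Decoding.** Run the algorithm, and flag $m\in[M]$ if $\|P_VL_m\|\ge\vartheta/(2r)$. By Lemma B.1, each $m\in S$ is flagged with probability at least

$$\tfrac13-\tfrac1{20}-\tfrac1{20}-o(1)\ge\tfrac15.$$

At most $4r^2\dim V/\vartheta^2=O(d^{1/3})$ indices are flagged. The columns outside $S$ are exchangeable, jointly with the data. Each of them is therefore flagged with probability $O(d^{1/3}/M)=o(1)$.

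Repeat the procedure $O(\log M)$ times independently, and keep the indices flagged in at least one tenth of the runs. This returns $S$ with probability $1-o(1)$.

**Size.** In step 4, draw the two candidates for $z_m$, one for each value of $u_m$, in advance. All random choices, including the labels, are then independent of the parity instance. By averaging, we may fix them.

After the examples are sorted by their bit, the covariates are fixed affine functions of the vectors $u$. Evaluate these functions to $d$ more bits than the algorithm reads. This changes the algorithm's input only when an entry is exponentially close to a rounding boundary. That event has probability $o(1)$ in the weak channel, where densities are bounded, and hence in the auxiliary model by the $\chi^2$ bound.

The resulting circuit has size $d^{O(T+1)}$, with an exponent independent of $k$. ∎

## Appendix D. Lower bounds for mixed models

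In this appendix and the next, $C$ is an absolute constant. For $g_0\in\mathbb R$ and $\rho_0\in[1/2,1]$, write

$$\widetilde F(g)=F(g_0+\rho_0g)-\mathbb EF(g_0+\rho_0G).$$

Then

$$\|\widetilde F\|_{\rm tot}\le2\|F\|_{\rm tot},\qquad\|\widetilde F\|_{\rm low}\le C\|F\|_{\rm low},\qquad|\lambda(\widetilde F)|\le|\lambda(F)|+C\|F\|_{\rm low}\big(|g_0|+1-\rho_0^2\big).\tag{D.1}$$

The first two bounds follow from the Fourier representation. For the third, compare

$$\lambda(\widetilde F)=\rho_0\int i\omega\,e^{i\omega g_0-\rho_0^2\omega^2/2}\,\mu(d\omega)$$

with its value at $(g_0,\rho_0)=(0,1)$. The same formula gives $|\lambda(F)|\le C\|F\|_{\rm low}$.

### D.1. Proof of Theorem 3.1

Let $\mathcal H$ be the span of the other signals. Write $x_j^*=x_0+\rho_0x$, with $x_0\in\mathcal H$ and $x$ a unit vector in $\mathcal H^\perp$. Reveal $x_0$ and the other signals. Then $x$ is uniform. Since $\mathbb E\|x_0\|^2\le d^{-2/3}$, we have $\|x_0\|^2\le d^{-1/2}$ with probability $1-o(1)$.

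Take the label to be $Y=(y,P_{\mathcal H}a)$. Let $B$ be the sum in (2.2), and put $g_0=\langle a,x_0\rangle$. By (2.1), the label has density

$$Z=B+\alpha_j\,\mathbb E_GF_y(g_0+\rho_0G)\ \ge\ B$$

with respect to $P_Y\otimes\mathcal N(0,I_{\mathcal H})$. The pair $(Y,P_{\mathcal H^\perp}a)$ is a weak channel with $\varphi_Y=\alpha_j\widetilde F_y/Z$.

Replace $\varphi_Y$ by zero when $B<b$. By (2.2), this changes the law of the data by $o(1)$. Under the reference measure, $\mathbb Eg_0^2=\|x_0\|^2$. Hence (D.1) and (A4) give

$$\|\varphi_Y\|_{\rm tot}\le\frac{2\alpha_j\Lambda}b,\qquad\mathbb E\|\varphi_Y\|_{\rm low}^2\le\frac{C\alpha_j^2K^2}b,\qquad\mathbb E\lambda(\varphi_Y)^2\le\frac{C\alpha_j^2K^2\|x_0\|^2}b.$$

For any given $k$, these imply (4.1) once $c$ is small enough.

Suppose an algorithm of size $d^T$ weakly recovers $x_j^*$. By averaging, fix revealed information with $\|x_0\|^2\le d^{-1/2}$ for which it succeeds with probability $1/2-o(1)$. Project its output onto $\mathcal H^\perp$. Since $\|x_0\|=o(1)$, this gives an algorithm for $x$ as in Proposition 4.1, of size $d^{O(T+1)}$.

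The resulting exponent $T'$ does not depend on $k$. Choose $k$ from Hypothesis 2.1 for this $T'$, and then choose $c$. This is a contradiction. ∎

### D.2. Proof of Corollaries 3.4 and 3.5

For $|y|<1$, the conditional density of $Y^{\rm lin}$ is

$$\frac1{2\pi}\int e^{-\sigma^2\omega^2/2}e^{i\omega(g-y)}\,d\omega.$$

The overflow probability is one minus its integral over $y\in(-1,1)$. The marginal density on $(-1,1)$ and the marginal overflow probability are bounded below by absolute constants.

Thus the Fourier measure of $F_y$ is dominated by a bounded atom at zero plus $Ce^{-\sigma^2\omega^2/2}d\omega$. So (A3) holds with $K=O(1)$ and $\Lambda=O(1/\sigma)$. The same is true for $Y^{\rm pr}$, which also satisfies (A4).

Outliers replace $F_y$ by $\eta+(1-\eta)F_y$. In Corollary 3.4, signal 2 therefore has background $\eta/2$, and $\alpha_2\Lambda=O(1/\log(1/\alpha_2))$. Theorem 3.1 applies for small $\alpha_2$.

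In Corollary 3.5, $\alpha_1\Lambda=O(1/\log^2d)$. We show that the background is $1/4$, for either link, whenever $n\le d^2$.

On $\{B<1/4\}$ the density (2.1) is at most one. We may therefore bound the probability of this event with $a$, $y$ and the signals independent. Except with probability $e^{-\Omega(\sqrt d)}$, we have $|\|a\|^2/d-1|\le d^{-1/4}$.

Given such an $a$, the variables $\langle a,x_m^*\rangle$ are i.i.d. On $[-\log d,\log d]$, their density is $1+o(1)$ times the standard Gaussian density. Since $0\le F_y\le\Lambda\le d$ and $\mathbb EF_y(G)=1$, the sum $B$ has conditional mean $1-o(1)$ given $(a,y)$. Its summands lie in $[0,O(1/\log^2d)]$.

Chernoff's bound gives $\mathbb P(B<1/4)\le e^{-\Omega(\log^2d)}$, and a union bound gives (2.2). Theorem 3.1 now applies for every $T$ when $n=o(\ell^2d)$.

The upper bounds in both corollaries, and in Theorem 3.6, follow from Proposition 3.3. ∎

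### D.3. Proof of Theorem 3.6

Sections D.1 and D.2, without (A4), produce a weak channel in which every label satisfies

$$\|\varphi_Y\|_{\rm tot}=o(1),\qquad\|\varphi_Y\|_{\rm low}\le d^{o(1)}/\ell,\qquad\sqrt n\,|\lambda(\varphi_Y)|\le R,\tag{D.2}$$

with $R=O(d^{(1-\zeta)/2})$. We describe a step that preserves (D.2) and reduces $R$.

Let $\chi$ be smooth, supported in $[-2,2]$, and equal to one on $[-1,1]$. For each label, put $m=2\lambda(\varphi_Y)$ and

$$q_m(g)=\chi(g/\log d)\big(e^{mg-m^2/2}-1\big),\qquad\varphi_Y^\circ=2\varphi_Y-q_m+\mathbb Eq_m(G).$$

After rescaling $g$ by $\log d$, the function $q_m$ has bounded support and $C^2$ norm $O(|m|\log d)$. Hence $\|q_m\|_{\rm tot}=O(|m|\log d)$.

It follows that $\varphi_Y^\circ$ satisfies the first two bounds in (D.2), and that $|\lambda(\varphi_Y^\circ)|\le d^{-\omega(1)}$. Up to an error $d^{-\omega(1)}$ in Gaussian $L^1$ norm,

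$$1+\varphi_Y(g)=\tfrac12e^{mg-m^2/2}+\tfrac12\big(1+\varphi_Y^\circ(g)\big).$$

We may thus assign each sample to one of the two terms by a fair coin.

Reveal the coins and all samples of the first kind. These have $a_i\sim\mathcal N(m_ix,I)$, so the posterior density of $x$ is proportional to $e^{\langle w,x\rangle}$, where $w=\sum_im_ia_i$. Also reveal the projection $x_0$ of $x$ onto $w$. The remaining component of $x$ then has a uniform direction in $w^\perp$.

With $s=\sum_im_i^2\le4R^2$, we have $w\sim\mathcal N(sx,sI)$. Therefore, with probability $1-o(1)$,

$$\|x_0\|\le C(R+\log d)/\sqrt d=o(1).$$

For each remaining sample, add its coordinate along $w$ to the label. The result is a weak channel with function

$$\widetilde{\varphi_Y^\circ}\big/\big(1+\mathbb E_G\varphi_Y^\circ(g_0+\rho_0G)\big),\qquad g_0=\langle a,x_0\rangle,\quad\rho_0^2=1-\|x_0\|^2.$$

Set this function to zero when the added coordinate exceeds $\log d$ in absolute value, an event of probability $d^{-\omega(1)}$. By (D.1), the new channel satisfies (D.2) with

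$$R'\le\frac{\sqrt n\,d^{o(1)}}{\ell}\cdot\frac{R+1}{\sqrt d}\le d^{-\zeta/2+o(1)}(R+1).$$

After $\lceil2/\zeta\rceil$ steps, $R\le1$. At most $n$ samples remain, so (4.1) holds for every fixed $k$ and all large $d$.

The revealed part of $x_1^*$ has norm $o(1)$, and all modifications together change the law by $o(1)$. Fix the revealed information by averaging and conclude as in Section D.1. ∎

## Appendix E. Upper bounds (proof of Proposition 3.3)

Both estimators use only $|y|$, so it suffices to treat $Y^{\rm pr}$. With probability $1-o(1)$, the Gram matrix of the signals is $I+o(1)$ in operator norm. Condition on such signals.

**Exhaustive search.** Let

$$\psi(s)=\mathbf 1\{|s|\le4\}-\mathbf 1\{4<|s|\le8\},\qquad \Psi_x(a,y)=\mathbf 1\{y<1\}\,\psi\Big(\frac{y-\langle a,x\rangle}\sigma\Big).$$

Note that $\int\psi=0$. Take a $\sigma$-net of the sphere with at most $(3/\sigma)^d$ points. Accept a net point $x$ if the empirical mean of $\Psi_x$ is at least $\alpha_j/16$.

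Consider an outlier, or a sample from a component $m$ with $|\langle x,x_m^*\rangle|\le0.99$. Given the signed, untruncated response, $\langle a,x\rangle$ is Gaussian with variance bounded below. Its density is bounded and Lipschitz. For such a sample, $|\mathbb E\Psi_x|\le C\sigma^2$ and $\mathbb E\Psi_x^2\le C\sigma$.

Next let $\|x-x_j^*\|\le\sigma$, and consider a sample from component $j$ that is not an outlier. Put $X=\langle a,x_j^*\rangle+\sigma\xi$. The variable $X-\langle a,x\rangle$ has variance at most $2\sigma^2$. The hypotheses force $\sigma\le1/C_0$, so

$$\mathbb E\Psi_x\ge\mathbb P(0<X<1)-2\,\mathbb P(|X-\langle a,x\rangle|>4\sigma)-\mathbb P(|X+\langle a,x\rangle|\le8\sigma)\ge\tfrac14.$$

The net point nearest to $x_j^*$ therefore has mean score at least $\alpha_j/8-C\sigma^2$. A point with overlap at most $0.99$ with every signal has mean score at most $C\sigma^2$. In both cases the second moment is at most $C\sigma$.

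By Bernstein's inequality, each of these points is misclassified with probability at most $\exp(-n\alpha_j^2/(C\sigma))$. For large $C_0$, a union bound over the net shows that none is.

Every accepted point thus has overlap above $0.99$ with some signal, and one has such an overlap with $x_j^*$. Output a maximal set of accepted points with pairwise overlaps at most $1/2$. It contains at most one point for each signal, and it contains one for $x_j^*$.

**Spectral estimator.** Let $\mathcal T(y)=\mathbf 1\{y=1\}-P_Y(\{1\})$ and $\widehat\Sigma=\frac1n\sum_i\mathcal T(y_i)a_ia_i^\top$. Then

$$\mathbb E\widehat\Sigma=\gamma\sum_m\alpha_mx_m^*x_m^{*\top},\qquad\gamma=(1-\eta)\,\mathbb E\big[(G^2-1)\mathbf 1\{|G+\sigma\xi|\ge1\}\big]\ge1/C.$$

This matrix has rank $\ell$, and its smallest nonzero eigenvalue is at least $\min_m\alpha_m/C$.

Since $\mathcal T$ is bounded, Bernstein's inequality on a $1/4$-net gives $\|\widehat\Sigma-\mathbb E\widehat\Sigma\|_{\rm op}\le C\sqrt{d/n}$ with probability $1-o(1)$. For large $C_0$, the Davis–Kahan theorem shows that the span $V$ of the top $\ell$ eigenvectors satisfies $\|P_Vx_m^*\|\ge0.99$ for all $m$. ∎
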